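# Efficient Hold-Out for Adaptively Selected Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast cross-validation formulas for sparse regularized least-squares (RLS) assume that holding out examples does not affect the choice of basis vectors. Adaptive selection violates this assumption. We give a randomized adaptive selection rule for which the whole learning procedure, selection included, can be cross-validated exactly at the asymptotic cost of one training run. Suppose that the kernel matrix of the $m$ training examples is strictly positive definite and has effective dimension $d$ at accuracy $\gamma$. With high probability, the rule selects at most $n=O((d+1)\log m)$ basis vectors and approximates the kernel matrix within $\gamma$ in spectral norm. For any partition into folds that is independent of the rule's random seeds, we compute the predictions that reselecting and retraining with the same seeds would give in every fold. In expectation, this takes $O(mn^2)$ exact arithmetic operations and $O(mn)$ kernel evaluations, and each further regularization parameter value costs $O(mn)$. In contrast, in the worst case, accurate rules that are unaffected by hold-out need $\Omega(m)$ basis vectors even when $d\le3$, and exact leave-one-out for greedy pivoting needs $\Omega(mn^2)$ kernel evaluations when $m\ge2n^2$.

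## 1 Introduction

Regularized least-squares (RLS), also called kernel ridge regression, is a standard method for regression and classification (see, e.g., [2]). Direct training on $m$ examples takes $O(m^3)$ time. Sparse RLS, known also as the subset of regressors or Nyström method, restricts the predictor to the span of $n$ training examples, the basis vectors. Training then takes $O(mn^2)$ time [2,3].

The required $n$ depends on how the basis vectors are chosen. For uniform sampling, it is governed by the largest ridge leverage score [6]. For adaptive sampling, it is governed by the sum $d$ of these scores, the effective dimension [7]. The recursive sampler of Musco and Musco [8], which builds on [9], uses $n=O(d\log(d/\delta))$ basis vectors at failure probability $\delta$. It finds them in $O(mn^2)$ time with $O(mn)$ kernel evaluations.

The resulting learner must also be tuned and assessed, usually by cross-validation (CV). Cawley and Talbot [4] gave a fast leave-one-out CV (LOOCV) algorithm for a fixed basis. Pahikkala, Suominen, Boberg and Salakoski [1] showed how to hold out any set $H$ in $O(|H|^3+|H|^2n)$ time, removing from the basis those vectors that lie in $H$. The bound for large $H$ was improved in [5]. As [1] points out, this reproduces retraining only if the selection is otherwise unaffected by the hold-out. An adaptive rule has consulted the held-out examples in choosing the other basis vectors, so it has to be run again.

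Can adaptive selection be combined with fast and exact CV? Retraining gives LOOCV in $O(m^2n^2)$ time. Even if only the folds that contain a basis vector are retrained, the cost is of order $mn^3$. The tree scheme of [10] cross-validates incremental learners with a logarithmic overhead, but it needs the partition in advance and presents the data in a different order for each fold. Exact deletion with resampled basis vectors is studied in [11] for uniform sampling. The leave-one-out estimators of [12] remove columns of a sketch rather than training examples. The sensitivity of algorithms to deletions was formalized in [13], and sampling by exact leverage scores is analyzed from this viewpoint in [14]. Computing exact scores, however, requires the full kernel matrix.

In this paper, we answer the question positively, for strictly positive definite kernel matrices and in exact arithmetic. Our selection rule has the same asymptotic size, accuracy and training cost as that of [8] at an inverse polynomial failure probability. It attaches a random seed to each example. For hold-out sets chosen independently of the seeds, our algorithm returns exactly what retraining with the same seeds would return, with the following expected costs (Theorem 1).

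- LOOCV takes $O(mn^2)$ time, and so does $N$-fold CV for every $N$.
- After training, a uniformly random hold-out set $H$ of a given size takes $O(|H|n^2)$ time.
- Over all folds of a partition, only $O(n)$ changes are made to the basis.

The difficulty lies in the recursion. A changed sample alters the scores at the next level, which alters the next sample, and this can compound over $\log m$ levels. We round every sampling probability up to a coarse, randomly shifted geometric grid. Randomly shifted rounding is a familiar way to stabilize algorithms [15,16]. Our contribution is to prove that a grid with a large constant ratio makes the recursion a contraction, and to turn this into an exact hold-out algorithm.

## 2 Sparse Regularized Least-Squares and Basis Selection

Let $F=\{1,\dots,m\}$, $m\ge2$, index the training examples, with labels $Y=(y_1,\dots,y_m)^{\mathrm T}$ and kernel matrix $K$. As in [1], we assume that $K$ is strictly positive definite, use index sets as subscripts for submatrices, and write $\overline H=F\setminus H$. For the analysis, fix vectors $\phi_i\in\mathbb R^m$ with $K_{ij}=\phi_i^{\mathrm T}\phi_j$. Running times count exact real operations, including square roots, logarithms, powers and rounding. Matrix norms are spectral norms.

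For $B\subseteq S\subseteq F$, let $V_B$ be the span of $\{\phi_j:j\in B\}$. Sparse RLS with training set $S$, basis $B$ and regularization parameter $\lambda>0$ returns

$$f=\operatorname*{argmin}_{f\in V_B}\Big(\sum_{i\in S}(\phi_i^{\mathrm T}f-y_i)^2+\lambda\|f\|^2\Big).\tag{1}$$

Its coefficient vector is $(K_{BS}K_{SB}+\lambda K_{BB})^{-1}K_{BS}Y_S$. With $\widetilde K=K_{SB}K_{BB}^{-1}K_{BS}$, we measure the quality of the basis by

$$\operatorname{err}(S,B)=\|K_{SS}-\widetilde K\|=\max_{f\perp V_B,\ \|f\|\le1}\ \sum_{i\in S}(\phi_i^{\mathrm T}f)^2.\tag{2}$$

The fitted values of full and sparse RLS differ by $\lambda(\widetilde K+\lambda I)^{-1}(K_{SS}-\widetilde K)(K_{SS}+\lambda I)^{-1}Y_S$. Hence, if $\operatorname{err}(S,B)\le\gamma$, their distance is at most $\gamma/\lambda$ times the norm of the residual of full RLS.

Fix an accuracy $\gamma>0$. The ridge leverage scores and the effective dimension are defined by

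$$C(S)=\gamma I+\sum_{i\in S}\phi_i\phi_i^{\mathrm T},\qquad \tau_i(S)=\phi_i^{\mathrm T}C(S\cup\{i\})^{-1}\phi_i,\qquad d=\operatorname{tr}K(K+\gamma I)^{-1}.$$

The score $\tau_i(S)$ is at most one and decreases as $S$ grows. By the Sherman–Morrison formula,

$$\frac z{1+z}\le\tau_i(S)\le z,\qquad\text{where }z=\phi_i^{\mathrm T}C(S)^{-1}\phi_i.\tag{3}$$

The sum $\sum_{i\in S}\tau_i(S)=m-\gamma\operatorname{tr}C(S)^{-1}$ increases with $S$ and equals $d$ for $S=F$. Consequently,

$$\sum_{i\in S}\tau_i(S)\le d,\qquad \sum_{i\in S\setminus H}\big(\tau_i(S\setminus H)-\tau_i(S)\big)\le\sum_{h\in S\cap H}\tau_h(S).\tag{4}$$

A *selection rule* produces a possibly random basis $B(S)\subseteq S$ from the examples in $S$ and from fixed parameters. The *hold-out predictions* for $H$ are $\phi_h^{\mathrm T}f$, $h\in H$, where $f$ solves (1) with training set $\overline H$ and basis $B(\overline H)$.

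The algorithm of [1] applies to *invariant* rules, by which we mean that $B(\overline H)$ is distributed as $B(F)\setminus H$ for every $H$. Such rules cannot take advantage of a small effective dimension.

**Proposition 1.** *Let $\gamma=1$. For every invariant rule and every $m$, there is a training set with $d\le3$ on which either $\mathbb E|B(F)|\ge m/2$, or $\operatorname{err}(F,B(F))>\gamma$ with probability greater than $1/2$.*

*Proof.* Taking $H=F\setminus\{i\}$ shows that the probability of selecting $i$ does not depend on the other examples. Let all labels be zero, and consider the feature vectors $a_i=\sqrt2\,e+e_i/\sqrt m$ and $a_i'=\sqrt2\,e'+e_i/\sqrt m$, where $e,e',e_1,\dots,e_m$ are orthonormal. If each $\phi_i$ is $a_i$ or $a_i'$, then $K-I/m$ has rank at most two, and so $d\le3$.

If every $a_i$ is selected with probability at least $1/2$, use $a_1,\dots,a_m$. Otherwise, use one $a_i$ of smaller probability together with $a_j'$ for all $j\ne i$. This $a_i$ is orthogonal to the other examples, and the error exceeds $2$ whenever it is omitted. □

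For an adaptive rule, exact CV can be inherently more expensive than training. Consider greedy pivoting [17], which repeatedly selects the example farthest from the span of those already selected. Training with it reads $O(mn)$ kernel entries.

**Proposition 2.** *Let $n=2r$ and $m\ge2n^2$. Suppose that an algorithm accesses the inputs through entries of $K$ and returns, with probability at least $2/3$, the exact LOOCV predictions for greedy pivoting with $n$ basis vectors. On some training set, it reads $\Omega(mn^2)$ entries in expectation.*

*Proof.* Using orthonormal vectors, take $r$ leaders $2e_i$, and give leader $i$ the $r+1$ followers $e_i+e_{ij}$. These examples have label zero. The remaining examples, at least $m/2$ in number, are further orthonormal vectors with label one.

Hold out leader $i$. Greedy pivoting first selects the other $r-1$ leaders. After $l$ followers of $i$ have been selected, each remaining follower of $i$ has squared distance $1+1/(l+1)$ from the span. All other examples have squared distance at most one. Thus the rest of the basis consists of the followers of $i$, and the hold-out prediction is zero.

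Now change the kernel value between follower $j$ of $i$ and one example with label one from $0$ to a small $\epsilon>0$. The matrix stays positive definite and the basis of this fold stays the same. With $G=I+\mathbf 1\mathbf 1^{\mathrm T}$, the prediction becomes

$$2\epsilon\,\big((G^2+\lambda G)^{-1}\mathbf 1\big)_j+O(\epsilon^3).$$

This is nonzero because $\mathbf 1$ is an eigenvector of $G$. On the unperturbed input, the algorithm must therefore read this entry with probability at least $1/3$. There are at least $r(r+1)m/2$ such entries. □

## 3 Stable Selection of Basis Vectors

We use the parameters

$$\beta=2^{10},\qquad 1800\ln(12m^7)\le q=O(\log m),\qquad n=10\beta q(d+1).$$

The values $\gamma$, $\beta$ and $q$ are the same in all folds. The number $n$ appears only in the analysis.

The *seed* of example $i$ consists of a height $g_i\in\{0,1,\dots\}$ with $\Pr(g_i\ge t)=2^{-t}$, and of numbers $u_{it},v_{it}$ uniform on $[0,1)$ for $0\le t\le g_i$. All of these are drawn independently. For $p\in(0,1]$, define

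$$\pi(p,v)=\min\Big\{1,\ \min\{\beta^{l+v}:l\in\mathbb Z,\ \beta^{l+v}\ge p\}\Big\},\qquad w(p,u,v)=\frac{\mathbf 1[u<\pi(p,v)]}{\pi(p,v)}.$$

Then $p\le\pi\le\beta p$, and $w$ has mean one for every fixed $v$.

To run the rule on a set $S$, let $S_t=\{i\in S:g_i\ge t\}$, and put $M_t=\gamma I$ when $S_t$ is empty. Going from the highest nonempty level down to $t=0$, set, for $i\in S_t$,

$$s_{it}=\phi_i^{\mathrm T}M_{t+1}^{-1}\phi_i,\qquad p_{it}=\min\{1,qs_{it}\},\qquad w_{it}=w(p_{it},u_{it},v_{it}),\tag{5}$$

and then

$$M_t=\gamma I+\sum_{i\in S_t}w_{it}\phi_i\phi_i^{\mathrm T},\qquad B_t=\{i\in S_t:w_{it}>0\}.$$

The output is $B(S)=B_0$. It depends only on $K_{SS}$ and the seeds of $S$. Apart from the rounding, this is a version of the repeated halving scheme of [8,9].

Without rounding, a small relative change $\epsilon$ in $p$ changes the weight by about $2\epsilon$ in expectation. Rounding divides this by $\ln\beta$.

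**Lemma 1.** *Let $0<p\le p'\le1$, and let $w,w'$ be the corresponding weights for the same uniform $u,v$. Then*

$$p\,\mathbb E|w-w'|\le\frac2{\ln\beta}(p'-p),\qquad \Pr(w\ne w')\le2\beta(p'-p).$$

*Proof.* The weights can differ only if $[p,p')$ contains a grid point. This event depends on $v$ and has probability at most $\min\{1,\ln(p'/p)/\ln\beta\}$. Given $v$, we have $\mathbb E|w-w'|\le2$ and $\Pr(w\ne w')\le\beta p'$. The first claim follows from $p\ln(p'/p)\le p'-p$. The second follows from $p'\min\{1,\ln(p'/p)\}\le2(p'-p)$, which is checked separately for $p'\le2p$ and $p'>2p$. □

We use the matrix Chernoff bound [18] in the following form. If independent positive semidefinite $D\times D$ matrices have norms at most $\rho$ and their expectations sum to $I$, then their sum lies between $0.9I$ and $1.1I$, except with probability at most $2D\exp(-1/(300\rho))$. Deterministic summands need not satisfy the norm bound, since they can be split into small pieces.

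Call $i\in S_t$ *light* at level $t$ if $\phi_i^{\mathrm T}C(S_{t+1})^{-1}\phi_i\le3/q$. Call the run on $S$ *regular* if, for every $t$,

$$0.9\,C(S_t)\preceq M_t\preceq1.1\,C(S_t),\tag{6}$$

$$0.45\sum_{i\text{ light at }t}\phi_i\phi_i^{\mathrm T}\preceq C(S_{t+1}),\tag{7}$$

$$|B_t|\le n.\tag{8}$$

**Lemma 2.** *For every fixed $S\subseteq F$, the run is regular except with probability at most $12me^{-q/1800}\le m^{-6}$.*

*Proof.* Fix $t$ and condition on $S_t$, which we may assume to be nonempty. All concentration bounds are applied on $V_{S_t}$, which has dimension $|S_t|$.

We begin with (7). Membership in $S_{t+1}$ is decided by independent fair coins. Since the set of light examples depends on these coins, we reveal them adaptively. Let $U$ be the set of unrevealed examples, initially $S_t$. Let $R$ consist of $U$ and the revealed members of $S_{t+1}$. As long as some $i\in U$ has $\phi_i^{\mathrm T}C(R)^{-1}\phi_i>3/q$, reveal the coin of the first such $i$. Since $S_{t+1}\subseteq R$ at all times, no light example is ever revealed.

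When the process stops, the coins in $U$ are still independent and fair. The conditional expectation of $C(S_{t+1})$ is at least $C(R)/2$. After normalization by this expectation, the random summands have norm at most $6/q$. Hence

$$C(S_{t+1})\succeq0.45\,C(R),\tag{9}$$

except with probability $2|S_t|e^{-q/1800}$. This implies (7).

Each revealed member of $S_{t+1}$ has $\tau_i(S_{t+1})>3/q$, so by (4) there are at most $qd/3$ of them. If more than $l=\lceil2q(d+1)\rceil$ coins are revealed, then at most $l/6$ of the first $l$ are successes. By Hoeffding's inequality, this has probability at most $e^{-q/3}$.

Next, condition on all heights and on the seeds at levels above $t$, and suppose that (6) holds at level $t+1$. Then

$$\phi_i^{\mathrm T}C(S_t)^{-1}\phi_i\le\phi_i^{\mathrm T}C(S_{t+1})^{-1}\phi_i\le1.1\,s_{it}.$$

Either $p_{it}=1$ and $w_{it}=1$, or $w_{it}\le1/(qs_{it})$. Thus the random summands of $M_t$, normalized by $C(S_t)$, have norm at most $1.1/q$. It follows that (6) fails at level $t$ with probability at most $2|S_t|e^{-q/330}$.

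Suppose in addition that (9) holds and that at most $l$ coins were revealed. By (4),

$$\sum_{i\in S_t}p_{it}\le l+\frac q{0.9\cdot0.45}\sum_{i\in U}\tau_i(R)\le5q(d+1).$$

The conditional mean of $|B_t|$ is then at most $n/2$. By the scalar Chernoff bound, (8) fails with probability at most $e^{-q}$.

Condition (6) holds at all empty levels. An irregular run therefore exhibits one of these four failures at some level. Their total probability is at most $6e^{-q/1800}\sum_t\mathbb E|S_t|\le12me^{-q/1800}$. □

The next lemma bounds the effect of changed weights on the scores.

**Lemma 3.** *Let $M=\gamma I+\sum_jw_j\phi_j\phi_j^{\mathrm T}$ and $M'=\gamma I+\sum_jw_j'\phi_j\phi_j^{\mathrm T}$, with nonnegative weights. If $\Sigma=\sum_{i\in J}\phi_i\phi_i^{\mathrm T}$ satisfies $\Sigma\preceq cM$ and $\Sigma\preceq cM'$, then*

$$\sum_{i\in J}\big|\phi_i^{\mathrm T}(M^{-1}-M'^{-1})\phi_i\big|\le c\sum_j|w_j-w_j'|\,\phi_j^{\mathrm T}M^{-1}\phi_j.$$

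*Proof.* Let $\widehat M$ be the matrix with weights $\max\{w_j,w_j'\}$. Both $M^{-1}-\widehat M^{-1}$ and $M'^{-1}-\widehat M^{-1}$ are positive semidefinite. The left-hand side is therefore at most

$$\operatorname{tr}\Sigma(M^{-1}-\widehat M^{-1})+\operatorname{tr}\Sigma(M'^{-1}-\widehat M^{-1})\le c\operatorname{tr}\big[(2\widehat M-M-M')\widehat M^{-1}\big].$$

Finally, $2\widehat M-M-M'=\sum_j|w_j-w_j'|\phi_j\phi_j^{\mathrm T}$ and $\widehat M^{-1}\preceq M^{-1}$. □

We now compare the runs on $F$ and on $\overline H$ with the same seeds. Quantities of the second run carry a prime, and $w_{ht}'=0$ for $h\in H$. Let

$$D_t=\{i\in F_t:w_{it}\ne w_{it}'\}.$$

**Proposition 3.** *There are numbers $0\le\omega_{ht}=O(\log m)$, not depending on $H$ or on the seeds, such that for every level $t$ and every fixed $H\subseteq F$,*

$$\mathbb E|D_t|\le\sum_{h\in H}\omega_{ht}\qquad\text{and}\qquad\sum_{h\in F}\omega_{ht}\le14n.$$

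*Proof.* We may assume that $H$ is nonempty. Define

$$A_t=\sum_{i\in F_t\setminus H}|p_{it}-p_{it}'|,\qquad \eta_t=\mathbb E\sum_{h\in H\cap F_t}\tau_h(F_t).$$

We first prove the contraction

$$\mathbb EA_t\le0.9\,\mathbb EA_{t+1}+5q\,\eta_{t+1}+2m^{-5}.\tag{10}$$

Suppose that both runs are regular. Put

$$z_i=\phi_i^{\mathrm T}C(F_{t+1})^{-1}\phi_i,\qquad z_i'=\phi_i^{\mathrm T}C(F_{t+1}\setminus H)^{-1}\phi_i,$$

$$\sigma_i=\tau_i(F_{t+1}),\qquad \sigma_i'=\tau_i(F_{t+1}\setminus H).$$

Then $z_i\le z_i'$ and $\sigma_i\le\sigma_i'$. Let $J=\{i\in F_t\setminus H:z_i'\le3/q\}$. Its members are light in both runs.

Consider $i\in F_t\setminus(H\cup J)$ with $p_{it}\ne p_{it}'$. One of $s_{it},s_{it}'$ is below $1/q$, so (3) and (6) give $\sigma_i\le z_i\le1.1/q$. Also by (3), $\sigma_i'\ge3/(q+3)\ge2.1/q$. Hence

$$|p_{it}-p_{it}'|\le1\le q(\sigma_i'-\sigma_i).\tag{11}$$

For the members of $J$, (6) and (7) allow us to apply Lemma 3 to $M_{t+1}$ and $M_{t+1}'$ with $c=1/0.405$. For $j\in F_{t+1}$, we have $\phi_j^{\mathrm T}M_{t+1}^{-1}\phi_j\le\sigma_j/0.9$. Thus

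$$\sum_{i\in J}|p_{it}-p_{it}'|\le2.75\,q\sum_{j\in F_{t+1}}|w_{j,t+1}-w_{j,t+1}'|\,\sigma_j.\tag{12}$$

If $j\notin H$ contributes to this sum, then $p_{j,t+1}\ne p_{j,t+1}'$. The smaller of these, call it $\underline p_j$, is then below one and equals $q\min\{s_{j,t+1},s_{j,t+1}'\}$. By (6), the matrix $1.1\,C(F_{t+1})$ dominates both $M_{t+2}$ and $M_{t+2}'$. Therefore $q\sigma_j\le1.1\,\underline p_j$. Together with (11) and (12), this gives

$$\begin{aligned}A_t\le{}&q\sum_{i\in F_t\setminus H}(\sigma_i'-\sigma_i)+2.75\,q\sum_{h\in H\cap F_{t+1}}w_{h,t+1}\sigma_h\\&+3.03\sum_{j\in F_{t+1}\setminus H}\underline p_j\,|w_{j,t+1}-w_{j,t+1}'|.\end{aligned}\tag{13}$$

The right-hand side is nonnegative for all seeds. Since $A_t\le m$, irregular runs contribute at most $2m^{-5}$ to $\mathbb EA_t$. It remains to take the unconditional expectations of the three terms.

For the first term, we use a symmetry argument as in [9]. The difference $\sigma_i'-\sigma_i$ does not depend on $g_i$, and $\Pr(g_i\ge t)=2\Pr(g_i\ge t+1)$. By (4),

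$$\mathbb E\sum_{i\in F_t\setminus H}(\sigma_i'-\sigma_i)=2\,\mathbb E\sum_{i\in F_{t+1}\setminus H}(\sigma_i'-\sigma_i)\le2\eta_{t+1}.$$

For the other two terms, condition on the heights and on the seeds at levels above $t+1$. The weights have mean one, so the second term has expectation $2.75\,q\,\eta_{t+1}$. By Lemma 1, the third has expectation at most $(6.06/\ln\beta)\,\mathbb EA_{t+1}\le0.9\,\mathbb EA_{t+1}$. This proves (10). Since $A_t\le m$ at every level, iteration gives

$$\mathbb EA_t\le5q\sum_{l\ge0}0.9^l\,\eta_{t+1+l}+20m^{-5}.$$

We now count the changes. Lemma 1 gives $\mathbb E|D_t\setminus H|\le2\beta\,\mathbb EA_t$. For $h\in H\cap F_t$, a regular run on $F$ has $p_{ht}\le\min\{1,qz_h/0.9\}\le2q\sigma_h$. The last inequality follows from (3) by treating $z_h\le1/2$ and $z_h>1/2$ separately. The symmetry argument then gives $\mathbb E|D_t\cap H|\le\beta(4q\,\eta_{t+1}+m^{-5})$. We may therefore take

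$$\omega_{ht}=14\beta q\sum_{l\ge0}0.9^l\,\mathbb E\big[\mathbf 1[h\in F_{t+1+l}]\,\tau_h(F_{t+1+l})\big]+41\beta m^{-5}.$$

Each of these numbers is $O(q)$. By (4), their sum over $h$ is at most $140\beta qd+41\beta\le14n$. □

## 4 Fast Computation of Hold-Out Predictions with Reselected Basis Vectors

We first specify what is stored when the learner is trained on $F$. At level $t$, let $W$ be the diagonal matrix of the weights of $B_{t+1}$, and compute the Cholesky factorization $L_tL_t^{\mathrm T}=K_{B_{t+1}B_{t+1}}+\gamma W^{-1}$. Store the vectors $\xi_{it}=L_t^{-1}K_{B_{t+1}i}$ for $i\in F_t$. By the Woodbury formula,

$$Q^{(t)}_{ij}:=\phi_i^{\mathrm T}M_{t+1}^{-1}\phi_j=\gamma^{-1}\big(K_{ij}-\xi_{it}^{\mathrm T}\xi_{jt}\big),\qquad i,j\in F_t.\tag{14}$$

The diagonal of $Q^{(t)}$ supplies the scores in (5). Its other entries are computed only when needed. We also store the seeds and the weights.

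For $B=B(F)$, let $\psi_i$ be the coordinates of the projection of $\phi_i$ onto $V_B$ in an orthonormal basis, and put

$$G=\sum_{i\in F}\psi_i\psi_i^{\mathrm T},\qquad b=\sum_{i\in F}y_i\psi_i.\tag{15}$$

A Cholesky factorization of $K_{BB}$ followed by Householder reduction [19] gives coordinates in which $G$ is tridiagonal. We store all $\psi_i$, as well as $G$, $b$, and the inverse of the matrix with columns $\psi_j$, $j\in B$.

**Theorem 1.** *Let $K$ be strictly positive definite, let $\gamma>0$, and let $n=O((d+1)\log m)$ be as in Section 3. Training as above takes $O(mn^2)$ time and $O(mn)$ kernel evaluations in expectation. There are nonnegative numbers $\omega_h$, not depending on the seeds, with*

$$\omega_h=O(\log m),\qquad\sum_{h\in F}\omega_h=O(n),$$

*such that the following hold for every fixed $H\subseteq F$, where $\omega(H)=\sum_{h\in H}\omega_h$.*

*(a) With probability at least $1-m^{-6}$, we have $|B(\overline H)|\le n$ and $\operatorname{err}(\overline H,B(\overline H))\le\gamma$.*

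*(b) The expected size of the symmetric difference of $B(F)$ and $B(\overline H)$ is at most $\omega(H)$.*

*(c) For nonempty $H$, a preparation step computes $B(\overline H)$ from the stored quantities, in expectation using $O(mn\,\omega(H))$ time and $O(m\,\omega(H))$ kernel evaluations. After it, the hold-out predictions for any $\lambda>0$ take $O(n|H|)$ expected time. The basis and the predictions are exact for all values of the seeds.*

*Proof.* We prove (a), then describe the computation and show that it is exact, and finally bound its expected cost.

Suppose that the run on $\overline H$ is regular. If $f\perp V_{B(\overline H)}$, then $f^{\mathrm T}M_0'f=\gamma\|f\|^2$. By (6), $\sum_{i\in\overline H}(\phi_i^{\mathrm T}f)^2\le(\gamma/9)\|f\|^2$. Together with (2), (8) and Lemma 2, this proves (a).

Below, $\nu$ denotes the largest of $1$ and all sizes $|B_t|$, $|B_t'|$. Always $\nu\le m$, and $\nu\le n$ if both runs are regular.

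*Step 1: reselecting the basis.* The two runs agree above the largest height in $H$. Starting at that height, we descend through the levels and compute $D_t$ together with the new weights of its members.

If $D_{t+1}$ is empty, the scores at level $t$ are unchanged. Then $D_t=H\cap B_t$, which is found by inspecting $H\cap F_t$.

Otherwise, write $D=D_{t+1}$ and $Q=Q^{(t)}$. Let $\Delta$ be the invertible diagonal matrix with entries $w_{j,t+1}'-w_{j,t+1}$, $j\in D$. The Woodbury formula gives

$$s_{it}'=Q_{ii}-Q_{iD}\big(\Delta^{-1}+Q_{DD}\big)^{-1}Q_{Di},\qquad i\in F_t\setminus H.\tag{16}$$

The inverse exists because $\det(I+\Delta Q_{DD})=\det M_{t+1}'/\det M_{t+1}>0$. By (14), each required entry of $Q$ costs one kernel evaluation and $O(\nu)$ operations. Since $|D|\le\min\{2\nu,|F_t|\}$, the whole level takes $O(|F_t|\,\nu\,|D|)$ time and $O(|F_t|\,|D|)$ kernel evaluations. Applying (5) with the stored seeds yields $D_t$. At level zero, we obtain $B'=B(\overline H)$.

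*Step 2: solving the regression problem.* We extend the orthonormal basis of $V_B$ to one of $V_{B\cup B'}$ by the Gram–Schmidt process. Adding $j\in B'\setminus B$ appends to each $\psi_i$ the coordinate

$$\frac{K_{ij}-\psi_i^{\mathrm T}\psi_j}{\sqrt{K_{jj}-\|\psi_j\|^2}}.$$

We extend $G$ and $b$ accordingly. Each added vector costs $O(m\nu)$ time and $m$ kernel evaluations. The extended $G$ is tridiagonal apart from $|B'\setminus B|$ bordering rows and columns.

Let $\Psi$ be the square matrix with columns $\psi_j$, $j\in B\cup B'$. The rows of $\Psi^{-1}$ indexed by $B\setminus B'$ span the orthogonal complement of $V_{B'}$ in $V_{B\cup B'}$. The matrix $\Psi$ is block triangular. Its first diagonal block has a stored inverse and its second is triangular, so each of these rows costs $O(\nu^2)$ time. Orthonormalizing them represents the projection $\Pi$ onto $V_{B'}$ as the identity minus a matrix of rank $|B\setminus B'|$.

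The solution of (1) for $\overline H$ and $B'$ now has coordinates $(\Gamma+\lambda I)^{-1}b'$, where

$$\Gamma=\Pi\Big(G-\sum_{h\in H}\psi_h\psi_h^{\mathrm T}\Big)\Pi,\qquad b'=\Pi\Big(b-\sum_{h\in H}y_h\psi_h\Big).$$

Let $r=|B\triangle B'|+|H|$. Without forming $\Gamma$, we can multiply it by a vector in $O(\nu r)$ time.

If $b'=0$, all predictions vanish. Otherwise, run the Lanczos process [19] on $\Gamma$ from $b'$. In exact arithmetic it stops after at most $\nu$ steps. It returns a tridiagonal matrix $T$ and a matrix $Z$ with orthonormal columns such that $\Gamma Z=ZT$ and $b'=\|b'\|Ze_1$. The hold-out predictions are

$$\|b'\|\,(\psi_h^{\mathrm T}Z)(T+\lambda I)^{-1}e_1,\qquad h\in H.\tag{17}$$

Including the computation of the rows $\psi_h^{\mathrm T}Z$, Step 2 takes

$$O\big(m\nu\,|B'\setminus B|+\nu^2r\big)\tag{18}$$

time. Afterwards, (17) takes $O(\nu|H|)$ time for each $\lambda$.

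*Computational complexity.* Let $m_t=2^{1-t}m+c_0\ln m$ for $t\le8\log_2m$, and $m_t=0$ otherwise. Then $\sum_tm_t=O(m)$. For a sufficiently large constant $c_0$, the Chernoff bound and a union bound show that $|F_t|\le m_t$ for all $t$, except with probability $O(m^{-6})$.

Suppose that these inequalities hold and that both runs are regular. Since $B\triangle B'\subseteq D_0$, Steps 1 and 2 take

$$O\Big(n\sum_{t\ge0}m_t|D_{t+1}|+mn|D_0|+n^2|H|+\sum_{h\in H}(g_h+1)\Big)$$

time and $O(\sum_tm_t|D_{t+1}|+m|D_0|)$ kernel evaluations. Define

$$\omega_h=\frac nm+\omega_{h0}+\sum_{t\ge0}\frac{m_t}m\,\omega_{h,t+1}.$$

Proposition 3 and $d\le m$ give the stated bounds on $\omega_h$, claim (b), and the expected costs in (c) on this event.

The complementary event has probability $O(m^{-6})$. For all seeds, the cost is $O(m^2\sum_t|F_t|)$, and $\mathbb E(\sum_t|F_t|)^2=O(m^2)$. By the Cauchy–Schwarz inequality, this event contributes $O(1)$ to the expected cost.

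Finally, training takes $O(\nu^2\sum_t|F_t|)$ time and $O(\nu\sum_t|F_t|)$ kernel evaluations. The same division into two events bounds their expectations by $O(mn^2)$ and $O(mn)$. □

The bounds of Theorem 1 are additive in $H$. For any partition $H_1,\dots,H_N$ of $F$ that is independent of the seeds, the expected time to prepare all folds is

$$O\Big(mn\sum_{l=1}^N\omega(H_l)\Big)=O(mn^2).$$

In expectation, the folds together use $O(mn)$ kernel evaluations and make $O(n)$ changes to the basis. This holds for every $N$, including LOOCV. Selecting $\lambda$ from $L$ candidates takes $O(mn^2+Lmn)$ expected time. For a uniformly random $H$ of a given size, $\mathbb E\,\omega(H)=O(n|H|/m)$, so each round of repeated random hold-out takes $O(|H|n^2)$ expected time.

If the seeds are regarded as parts of the examples, the whole learner is deterministic and symmetric in its training data. For independent and identically distributed data and an integrable loss, its LOOCV estimate is therefore unbiased for the risk of the same procedure on $m-1$ examples. This symmetry is also the condition that the jackknife+ prediction intervals of [20] impose on the learner.

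The logarithm can be removed from the size of the basis at an additional cost that is polynomial in $n$.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a selection rule with expected basis size $O(d+1)$ that satisfies the accuracy guarantee (a). For any partition independent of the seeds, training and exact CV take $O(mn^2)+n^{O(1)}$ expected time.*

*Proof.* We use the following result of Cohen, Nelson and Woodruff [21]. Suppose that $\|\sum_ja_ja_j^{\mathrm T}\|\le1$, and let $\kappa=\sum_j\|a_j\|^2$. Then a deterministic polynomial-time algorithm finds numbers $c_j\ge0$, only $O(\kappa+1)$ of them nonzero, such that $\|\sum_j(c_j-1)a_ja_j^{\mathrm T}\|\le0.4$.

After the run on $S$, apply this to $a_j=\sqrt{w_{j0}}\,M_0^{-1/2}\phi_j$, $j\in B_0$, and keep the indices with $c_j>0$. In a regular run,

$$\gamma I+\sum_jc_jw_{j0}\phi_j\phi_j^{\mathrm T}\succeq0.6\,M_0\succeq0.54\,C(S).$$

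As in the proof of (a), the error is at most $\gamma$. In a regular run we also have $\kappa\le\sum_jw_{j0}\tau_j(S)/0.9$, and the right-hand side has expectation at most $d/0.9$. Since always $\kappa\le m$, the expected basis size is $O(d+1)$.

The pruning depends only on the weighted sample at level zero. Folds with $D_0=\emptyset$ thus share the pruned basis of $F$. For them we use Step 2, with the quantities (15) stored for that basis. By Proposition 3, the expected number of other folds is $O(n)$. For each of those, we repeat the pruning and apply Step 2 from $B(F)$ to the pruned basis. By (18), this adds $n^{O(1)}$ time per fold when the runs are regular. Enlarging $q$ by a constant factor makes the contribution of irregular runs negligible, by Lemma 2. □

## 5 Conclusion

The fast hold-out formulas for sparse RLS require a basis selection that is unaffected by the hold-out. We showed that this requirement can force $\Omega(m)$ basis vectors at constant effective dimension, and that it can be removed. For strictly positive definite kernel matrices, our adaptive rule achieves spectral error $\gamma$ with at most $n=O((d+1)\log m)$ basis vectors, with high probability. LOOCV and $N$-fold CV, with the basis reselected in every fold, are then exact and take $O(mn^2)$ expected time, the same order as one training run.

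The results are asymptotic, and the constants in our analysis are large. They assume exact arithmetic and hold-out sets that are independent of the seeds. The rule uses the inputs but not the labels, and we do not know whether label-dependent selection admits a similar guarantee.
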